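\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{The Price of Smooth Feedback in Safe Navigation:\\
Density Functions and Optimal Risk in Dynamic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how safe a Lipschitz feedback can be among moving obstacles. We consider control-affine systems with a compact convex input set, a finite horizon, and an initial state uniformly distributed on a convex body. An unknown environment signal enters the drift. It may be chosen with knowledge of the feedback, but not of the realized initial state. We prove that, apart from two critical values of the required clearance, the least failure probability at gain $L$ is eventually zero, is $e^{-\Theta(L)}$, or stays bounded away from zero. The last case occurs exactly when the associated reach--avoid differential game is lost from some initial state. A time-varying density function attains the exponential rate. A sum of such densities gives one smooth feedback on the entire winning set of the game that succeeds almost everywhere against each environment signal.

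For known obstacle motion and time-invariant dynamics that are feedback linearizable near the initial set within the input bounds, we also find the exact exponent in terms of closed-loop sensitivity $S$. In the intermediate regime the least failure probability has order $S^{-j}$, where $j$ is the least dimension of a set of initial states that no Lipschitz feedback can navigate. This holds at all but finitely many clearances, for all but countably many dilates of the initial set, and for every convex initial body in the single-integrator case.
\end{abstract}

\section{Introduction}

A robot that meets an obstacle has to pass it on one side or the other. A continuous feedback cannot make this choice for all initial states, since between those that pass on the left and those that pass on the right lies one that does neither. If the robot can wait, the exceptional states may form a harmless null set. If drift, input bounds or the motion of the obstacle prevent waiting, they can collide, and then nearby states collide too. This paper determines how small the colliding set can be made.

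Navigation functions \cite{KR} accept a null set of exceptions and give convergence from all other states in static environments. Control barrier functions \cite{Ames} enforce safety once a suitable invariant set is known, but do not by themselves ensure arrival. The obstructions to continuous feedback are classical \cite{Sontag}, and the topology of the resulting discontinuity sets is studied in \cite{Bar}. These results say when exceptions exist. They do not give the least probability of failure under a bound on the controller.

Hamilton--Jacobi reachability treats unknown obstacle motion as the second player of a differential game and identifies the states from which the robot can win \cite{Fisac}. The winning strategies are generally discontinuous \cite{KS,CLS}, and continuous strategies can be strictly weaker \cite{BS}.

Density functions \cite{Rantzer,RP} certify almost-everywhere (a.e.) properties, which makes them a natural tool in this situation. An analytical navigation density for static obstacles was given in \cite{ZNV}. Narayanan, Moyalan and Vaidya \cite{NMV}, whose paper is our starting point, treat a single integrator with unbounded input and known motion of the obstacles or the target. Their density has a positive floor, set by a parameter $\theta$, inside the obstacles. For a fixed floor, the transport inequality bounds the measure of the colliding states without forcing it to vanish. Sufficient density conditions for systems with drift and disturbances appear in \cite{MNV,ZDMS}, and feedback that steers densities is constructed in \cite{EGP}. These works do not determine whether a density exists whenever the game can be won, or what is lost by keeping a floor.

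The paper makes three contributions, all for a finite horizon and under Assumption~\ref{as1}.
\begin{enumerate}
\item Theorem~\ref{th1} classifies the least risk at gain $L$ for control-affine systems in unknown environments. Away from two critical clearances it is eventually zero, $e^{-\Theta(L)}$, or bounded below. A density with floor $\theta$ has risk $O(\theta)$ and gain $O(\log(1/\theta))$. In the middle regime no feedback improves the order of this gain.
\item Theorem~\ref{th2} shows that the density method reaches the whole winning set of the game. One smooth feedback on that set succeeds a.e.\ against each environment signal, and no causal controller does so where the game is strictly lost.
\item Theorem~\ref{th3} gives the least risk, up to constant factors, at a prescribed closed-loop sensitivity. It is a power law whose exponent is the dimension of the first obstruction. This result needs a known environment, time-invariant dynamics that are feedback linearizable near the initial set within the input bounds, and a generic initial set and clearance.
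\end{enumerate}

Several ideas are borrowed. The density is assembled from the extremal aiming rule of \cite{KS,CLS}, blended as in \cite{RC}. Lemma~\ref{guide} is in the spirit of control with a guide \cite{KS}. Translating a set and pushing mass onto a cubical skeleton come from \cite{FF}, and integer thresholds of a similar kind govern Sobolev maps between manifolds \cite{Beth}. The case $j=1$ of our lower bound parallels the fact that a Lipschitz generative model must leave mass between separated modes \cite{Sal}. We know of no earlier result giving the risk laws above.

Section~\ref{s2} fixes the model and solves a first example. Section~\ref{s3} constructs the density and proves the theorems. Section~\ref{s4} applies them to a fast obstacle and to an unknown gust, and Section~\ref{s5} concludes. Two technical proofs are in the Appendix.

\section{Preliminaries and Notations}\label{s2}

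\noindent\textbf{Notations}: We write $z=(t,x)$ and $\Omega=[0,T]\times\R^n$. The Euclidean and operator norms are $\|\cdot\|$, Lebesgue measure is $|\cdot|$, and $\cB_r$ is the closed ball of radius $r$ about the origin. The symbol $\nabla$ refers to $x$. The letter $C$ denotes positive constants that may change between occurrences, and $\asymp$ means equality up to such constants.

The system is
\begin{equation}\label{sys}
\dot x=F(t,x,u,w)=f(t,x,w)+g(t,x)u,\qquad u\in U,\quad w\in W.
\end{equation}
The state may include the positions of obstacles and targets, whose unknown motion is then driven by $w$. Signals $u(\cdot)$ and $w(\cdot)$ are measurable. The target set is $\{a(t,x)>0\}$, the unsafe set is $\{b(t,x)\le0\}$, and the initial set is $X_0$. We put $\tilde F=(1,F)$, so that $\dot z=\tilde F$.

\begin{assumption}\label{as1}
The sets $U$ and $W$ are nonempty compact subsets of Euclidean spaces, and $U$ is convex. The maps $f,g$ and their first derivatives in $(t,x)$ are continuous and bounded. The functions $a,b$ are $1$-Lipschitz in $(t,x)$. The set $X_0$ is compact and convex with nonempty interior.
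\end{assumption}

This assumption holds throughout. Boundedness can be arranged by a cutoff if the trajectories of interest stay in a bounded region. Any Lipschitz $a,b$ can be divided by a common constant. We fix $M\ge1$ that bounds $\|\tilde F\|$, $\|g\|$ and the Lipschitz constants of $\tilde F$ and $g$ in $z$.

\begin{definition}[Clearance and value]
The clearance of a trajectory starting at time $t_0$ is
\[
J=\max_{t_0\le\tau\le T}\min\Big\{a(\tau,x(\tau)),\ \min_{t_0\le t\le\tau}b(t,x(t))\Big\}.
\]
The trajectory \emph{succeeds at level $c$} if $J>c$, and \emph{fails} otherwise. A \emph{strategy} maps signals $w$ to signals $u$ in such a way that two signals $w$ agreeing up to some time produce controls agreeing up to that time. The value $V(z)$ is the supremum over strategies of $\inf_w J$, starting from $z\in\Omega$.
\end{definition}

Level $0$ is the original task, and $\{V>c\}$ is the winning set at level $c$. Note that $J$ is $1$-Lipschitz in the trajectory for the uniform norm.

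\begin{lemma}\label{val}
We have $V\le b$ and $V(T,\cdot)\le a(T,\cdot)$. The function $V$ is Lipschitz with constant $M_V=e^{MT}+M$.
\end{lemma}
\begin{proof}
The inequalities follow from the definition. Use the same strategy and signal, as functions of elapsed time, from $z$ and from $z'$. The trajectories stay within $e^{MT}\|z-z'\|$ of each other. The available durations differ by $|t-t'|$, which changes $J$ by at most $M|t-t'|$.
\end{proof}

\begin{definition}[Gain and risk]
A \emph{Lipschitz feedback} is a map $k:\Omega\to U$ that is measurable in $t$ and has finite \emph{gain} $\sup_t\Lip k(t,\cdot)$. Let $J(\xi;k,w)$ be the closed-loop clearance from $(0,\xi)$. We define
\[
\risk_c(k)=\sup_w\frac{|\{\xi\in X_0:J(\xi;k,w)\le c\}|}{|X_0|},\qquad
P_c(L)=\inf_{\text{gain of }k\le L}\risk_c(k).
\]
\end{definition}

The feedback does not observe $w$. The worst signal may depend on the feedback, but it is the same for all initial states.

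For a density $\rho\ge0$ and a flux $\psi\in\rho U$, define the linear expression
\[
\cL_w(\rho,\psi)=\partial_t\rho+\nabla\cdot\big(f(\cdot,w)\rho+g\psi\big).
\]
We use the following form of Liouville's identity; compare \cite{Rantzer,MK}.

\begin{lemma}\label{liou}
Let $\rho,\psi$ be $C^1$, fix a signal $w$, and let $\Phi_t$ be the flow from time $t_0$ of \eqref{sys} with $u=\psi/\rho$ on $\{\rho>0\}$. Suppose that the trajectories from a Borel set $Z$ exist on $[t_0,t]$ and that $\cL_w(\rho,\psi)\ge0$ along them. Then
\[
\int_Z\rho(t_0,x)\,dx\le\int_{\Phi_t(Z)}\rho(t,x)\,dx.
\]
\end{lemma}
\begin{proof}
The absolutely continuous function $s\mapsto\rho(s,\Phi_s\xi)\det D\Phi_s(\xi)$ has derivative $\cL_{w(s)}(\rho,\psi)\det D\Phi_s\ge0$. Integrate over $Z$ and change variables.
\end{proof}

\subsection{Safe Navigation with Bounded Gain}

\begin{example}[An obstacle that appears]\label{ex1}
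Let $\dot x=u$, $\|u\|\le1$, $X_0=\cB_3$ and $T=4$. Take $a=t-3$ and $b=\max\{\|x\|-1,\,2-t\}$. Success at level $0$ means $\|x(t)\|>1$ for $2\le t\le3$, and every initial state can achieve it by moving outward. Nevertheless,
\[
P_0(L)=\big(3Le^{L+1}\big)^{-n}\qquad(L\ge1).
\]
To see this, put $r=L^{-1}e^{-L-1}$. For any feedback of gain at most $L$, solving backward gives a state $\xi\in\cB_2$ that reaches the origin at time $1+1/L$. All states in $\xi+\cB_r\subset X_0$ are then within $1/L$ of the origin, and so are within $1$ of it at time $2$. Conversely, $k(x)=Lx/\max\{1,L\|x\|\}$ has gain $L$ and succeeds from every state outside $\cB_r$.
\end{example}

\section{Dynamic Safe Navigation with Optimal Risk}\label{s3}

We now show that the exponential decay in Example~\ref{ex1} is a general law.

\begin{problem}\label{pr}
For system \eqref{sys} and a level $c$, determine the behavior of $P_c(L)$ as $L\to\infty$, and find feedbacks that attain it.
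\end{problem}

The answer involves two levels,
\[
\underline c=\sup_k\inf_{\xi\in X_0}\inf_wJ(\xi;k,w),\qquad
\bar c=\min_{\xi\in X_0}V(0,\xi),
\]
where $k$ ranges over Lipschitz feedbacks. They are the clearances that can be guaranteed on all of $X_0$ by Lipschitz feedback and by arbitrary strategies. A feedback induces a strategy from each initial state, so $\underline c\le\bar c$.

\subsection{Construction of Density Functions from the Game}

Fix levels $c<c'$. Put $\eta=(c'-c)/2$ and $D=\{z\in\Omega:V(z)>c'\}$, and define
\[
R=\min\Big\{1,\frac{\eta}{M_V}\Big\},\quad \Lambda=2M+2,\quad
\epsilon=R^2e^{-\Lambda T},\quad \delta=\Big(\frac{\epsilon}{6+2M^2}\Big)^2 .
\]
Let $Y$ be a maximal $\delta$-separated subset of $D$. Every point of $D$ is within $\delta$ of $Y$. We attach a bump and a control to each point of $Y$.

For the controls, take a Borel choice of a minimizer of $p\cdot u$ over $U$, and convolve it in $p$ with a sufficiently narrow mollifier. This gives a smooth $U$-valued map $\kappa$, with bounded derivatives of each order, such that
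\begin{equation}\label{kap}
p\cdot\kappa(p)\le\min_{u\in U}p\cdot u+\delta\qquad\text{for all }p.
\end{equation}
For $y=(t_y,x_y)\in Y$ set
\[
h_y(z)=\epsilon e^{\Lambda t}-\|z-y\|^2,\qquad
u_y(z)=\kappa\big(g(y)^\top(x-x_y)\big).
\]
Given $0<\theta<1$, let $N=(4/\epsilon)\log(1/\theta)$ and
\[
\chi(s)=\begin{cases}e^{Ns-1/s},&s>0,\\0,&s\le0.\end{cases}
\]
The density and its flux are
\begin{equation}\label{dens}
\rho=\frac1{\chi(\epsilon/2)}\sum_{y\in Y}\chi(h_y),\qquad
\psi=\frac1{\chi(\epsilon/2)}\sum_{y\in Y}\chi(h_y)\,u_y .
\end{equation}

A single term need not satisfy the density inequality, because aiming at $y$ is effective only when $y$ is almost a nearest point of $D$. The factor $e^{Ns}$ makes those terms dominate the sum.

\begin{lemma}\label{main}
There are $\theta_0,C>0$ such that, for $0<\theta\le\theta_0$, the functions \eqref{dens} are smooth with bounded derivatives of each order on $\Omega$, satisfy $\psi\in\rho U$, and have the following properties on $\Omega$.
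\begin{enumerate}
\item[(a)] $\rho\ge1$ on $D$, and $\rho=0$ on $\{V\le c+\eta\}$.
\item[(b)] $\cL_w(\rho,\psi)\ge0$ on $\{a\le c\}$, for every $w\in W$.
\item[(c)] $\|\nabla\rho\|+\|\nabla\psi\|\le C\log(1/\theta)\,(\rho+\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Risk Laws and Almost Everywhere Navigation}

Section~\ref{unk} treats unknown environments. Section~\ref{kno} obtains the exact exponent for known ones.

\subsubsection{Unknown Environment}\label{unk}

A random initial state hides information from the environment, so a controller might hope to succeed with high probability even where the game is lost. The next lemma limits this effect uniformly over all controllers.

\begin{lemma}\label{guide}
For every $\gamma>0$ there are $\Delta,q>0$ with the following property. Let $E$ be a Borel set of diameter at most $\Delta$ containing a point $\xi_*$ with $V(0,\xi_*)\le c-2\gamma$. Let each $\xi\in E$ use a strategy, with controls $u_\xi(t)$ jointly measurable in $(\xi,t)$ for each $w$. Then some signal $w$ makes a subset of $E$ of measure at least $q|E|$ fail at level $c$.
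\end{lemma}
\begin{proof}
Take $\Delta=T/p$ for a large integer $p$, and let $I_i=[i\Delta,(i+1)\Delta)$. Partition $U$ into $K$ Borel cells of diameter at most $\Delta$, each with a marked point.

Given $w$, define $E=E_0\supset\dots\supset E_p$ as follows. Classify $\xi\in E_i$ by the cell containing the mean of $u_\xi$ over $I_i$. Let $E_{i+1}$ be the class of largest measure, with ties broken in a fixed order, and let $v_i$ be the marked point of its cell. Then $|E_p|\ge K^{-p}|E|$.

From $\xi_*$ apply a fixed input on $I_0$ and the input $v_i$ on $I_{i+1}$. This control $u$ is given by a strategy, since $v_i$ depends only on $w$ up to time $(i+1)\Delta$. For $\xi\in E_p$ and $t\le T$, matching each interval with its predecessor gives
\[
\Big\|\int_0^t(u-u_\xi)\,ds\Big\|\le\Big(T+4\max_{v\in U}\|v\|\Big)\Delta .
\]
Let $x_*$ and $x_\xi$ be the two trajectories. The function $s\mapsto g(s,x_\xi(s))$ is bounded by $M$ and is $M^2$-Lipschitz. Integration by parts therefore bounds $\int_0^tg(s,x_\xi)(u-u_\xi)\,ds$ by $C\Delta$. Hence
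\[
\|x_*(t)-x_\xi(t)\|\le C\Delta+M\int_0^t\|x_*-x_\xi\|\,ds,
\]
where $C$ depends only on $M,T,U$. By Gronwall's inequality, we can fix $p$ so that the trajectories stay within $\gamma$ of each other.

By the definition of $V$, some $w$ gives $x_*$ clearance less than $c-\gamma$. For this $w$, every $\xi\in E_p$ fails. Take $q=K^{-p}$.
\end{proof}

\begin{theorem}[Gain and risk]\label{th1}
Under Assumption~\ref{as1}, the following hold.
\begin{enumerate}
\item[(i)] If $c<\underline c$, then $P_c(L)=0$ for all large $L$.
\item[(ii)] If $\underline c<c<\bar c$, there are $\beta_1,\beta_2>0$ such that
\[
e^{-\beta_2L}\le P_c(L)\le e^{-\beta_1L}\qquad\text{for all large }L.
\]
\item[(iii)] If $c>\bar c$, then $\inf_LP_c(L)>0$.
\end{enumerate}
The upper bound in (ii) holds for every $c<\bar c$. It is achieved by the smooth feedback
\begin{equation}\label{fb}
k_\theta=\frac{\psi+\theta e^{nMt}u_0}{\rho+\theta e^{nMt}},
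\end{equation}
where $u_0\in U$ is arbitrary and $\rho,\psi$ are given by \eqref{dens} with $c<c'<\bar c$. This feedback has gain $O(\log(1/\theta))$ and risk $O(\theta)$ as $\theta\to0$.
\end{theorem}
\begin{proof}
Part (i) follows from the definition of $\underline c$. We bound the gain and risk of \eqref{fb}, and then prove the two lower bounds.

\textbf{Gain:} Convexity of $U$ gives $k_\theta\in U$. By Lemma~\ref{main}(c),
\[
\|\nabla k_\theta\|\le C\,\frac{\|\nabla\psi\|+\|\nabla\rho\|}{\rho+\theta}\le C\log(1/\theta).
\]

\textbf{Risk:} Let $\hat\rho$ and $\hat\psi$ be the denominator and numerator of \eqref{fb}. Since $|\nabla\cdot F(\cdot,u_0,w)|\le nM$, the added pair has $\cL_w\ge0$ everywhere. Thus $\cL_w(\hat\rho,\hat\psi)\ge0$ on $\{a\le c\}$. Also $\hat\rho(0,\cdot)\ge1$ on $X_0$, because $\{0\}\times X_0\subset D$.

Fix $w$ and consider a failing trajectory from $X_0$. As long as $V>c$ along it, we have $b>c$, and failure then forces $a\le c$. Since $V\le a$ at time $T$, there is a first time $\tau\in(0,T]$ at which $V\le c$. Before that time $a\le c$.

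Put $\Delta=\eta/(MM_V)$, and let $Z_i$ consist of the failing initial states with $i\Delta<\tau\le(i+1)\Delta$. At time $i\Delta$ their trajectories satisfy $V\le c+\eta$, so $\rho=0$ there. They also lie in $X_0+\cB_{MT}$. Lemma~\ref{liou} gives
\[
|Z_i|\le\int_{\Phi_{i\Delta}(Z_i)}\hat\rho(i\Delta,x)\,dx
\le\theta e^{nMT}\,|X_0+\cB_{MT}|.
\]
There are at most $T/\Delta+1$ such sets. Hence $\risk_c(k_\theta)\le C\theta$. Taking $\theta=e^{-L/C}$ proves the upper bound.

\textbf{Lower bound in (ii):} Put $\gamma=(c-\underline c)/2$, and let $k$ have gain at most $L$. Some $\xi\in X_0$ and some $w$ give $J(\xi;k,w)<c-\gamma$. The closed-loop flow is $e^{M(1+L)T}$-Lipschitz. Hence, for this $w$, all states within $r=\gamma e^{-M(1+L)T}$ of $\xi$ fail. If $d$ is the diameter of $X_0$ and $r\le d$, these states include the copy of $X_0$ contracted toward $\xi$ by the factor $r/d$. That copy lies in $X_0$, so $\risk_c(k)\ge(r/d)^n$.

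\textbf{Lower bound in (iii):} Let $\xi_*$ minimize $V(0,\cdot)$ on $X_0$. Apply Lemma~\ref{guide} with $\gamma=(c-\bar c)/2$ and $E=X_0\cap(\xi_*+\cB_{\Delta/2})$. Every feedback has risk at least $q|E|/|X_0|>0$.
\end{proof}

Removing the floor gives risk exactly zero. The feedback is then defined only on the winning set, and its gain may be unbounded near the boundary of that set.

\begin{theorem}[A.e.\ navigation on the winning set]\label{th2}
Under Assumption~\ref{as1}, fix any level $c$. There are smooth $\rho\ge0$ and $\psi\in\rho U$ on $\Omega$ such that
\[
\{\rho>0\}=\{V>c\},\qquad \cL_w(\rho,\psi)\ge0\ \text{ on }\{a\le c\}\ \text{ for all }w\in W.
\]
For every $t_0\in[0,T]$, every signal $w$ and a.e.\ $\xi$ with $V(t_0,\xi)>c$, the feedback $\psi/\rho$ steers $(t_0,\xi)$ into $\{a>c\}$ by time $T$ without leaving $\{V>c\}\subset\{b>c\}$.

Conversely, on a subset of $\{V(0,\cdot)<c\}$ of positive measure, no measurable family of strategies succeeds a.e.\ against each $w$.
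\end{theorem}
\begin{proof}
\textbf{Construction:} Let $(\rho_i,\psi_i)$ be given by Lemma~\ref{main} with $c'=c+1/i$. Choose $\omega_i>0$ with $\omega_i\|(\rho_i,\psi_i)\|_{C^i(\Omega)}\le2^{-i}$, and put $(\rho,\psi)=\sum_i\omega_i(\rho_i,\psi_i)$. The sum is smooth, with bounded derivatives of each order. The displayed properties follow from Lemma~\ref{main}(a),(b) and linearity.

If $V(z_*)\le c$, each $\rho_i$ vanishes near $z_*$ in $\Omega$. Thus $\rho$ and its first derivatives vanish at $z_*$, and
\begin{equation}\label{quad}
\rho(z)\le C\|z-z_*\|^2\qquad(z\in\Omega).
\end{equation}

\textbf{Arrival and avoidance:} Fix $t_0$ and $w$. Let $Z$ be the set of initial states in a given ball for which the assertion fails. The maximal solution in $\{V>c\}$ from a point of $Z$ stays in $\{a\le c\}$. Its speed is bounded, so it has a limit $z_*$ at its final time $\tau\le T$. We have $V(z_*)\le c$, by maximality if $\tau<T$ and by Lemma~\ref{val} if $\tau=T$.

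For $\Delta>0$ put $t_i=t_0+i\Delta$, and split $Z$ into the Borel sets $Z_i$ on which $t_i<\tau\le t_{i+1}$. The images $\Phi_{t_i}(Z_i)$ lie in a fixed bounded set, and $\rho(t_i,\cdot)\le C\Delta^2$ on them by \eqref{quad}. Lemma~\ref{liou} yields
\[
\int_Z\rho(t_0,x)\,dx\le(T/\Delta+1)\,C\Delta^2 .
\]
Let $\Delta\to0$. Since $\rho(t_0,\cdot)>0$ on $Z$, we get $|Z|=0$.

\textbf{Converse:} For some $\gamma>0$, the given subset meets $\{V(0,\cdot)\le c-2\gamma\}$ in positive measure. Apply Lemma~\ref{guide} to a piece of this intersection with positive measure and sufficiently small diameter.
\end{proof}

\subsubsection{Known Environment}\label{kno}

The constants in Theorem~\ref{th1}(ii) depend on the units in which gain is measured. An exponent that does not depend on units appears when we instead bound the amplification of initial errors.

\begin{assumption}\label{as2}
The set $W$ is a single point, and $f,g$ do not depend on $t$. On an open set $O\supset X_0$ there are a smooth change of coordinates $\zeta=\Xi(x)$ and a locally Lipschitz input map $u=\alpha(x,\nu)$, with values in $U$ for $\|\nu\|\le1$, that turn \eqref{sys} into a controllable linear system $\dot\zeta=A\zeta+B\nu$.
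\end{assumption}

The obstacles and the target still move, through $a$ and $b$. The assumption covers integrator chains with $0\in\inte U$. It also covers fully actuated arms whose Coriolis and gravity torques lie in $\inte U$ on $X_0$. We drop $w$ from the notation.

\begin{definition}[Sensitivity]
The sensitivity of a Lipschitz feedback is the least $S$ such that $\|\Phi_t(\xi)-\Phi_t(\xi')\|\le S\|\xi-\xi'\|$ for all $\xi,\xi'\in X_0$ and $t\le T$. Let $Q_c(S)$ be the infimum of $\risk_c(k)$ over feedbacks of sensitivity at most $S$.
\end{definition}

\begin{definition}[Obstruction levels]
A \emph{$j$-set} is a compact subset of a finite union of Lipschitz images of $[0,1]^j$. In particular, a $0$-set is finite. For $E\subset\R^n$ put
\[
c_j(E)=\inf_\Gamma\ \sup_k\ \min_{\xi\in\Gamma}J(\xi;k),
\]
where $\Gamma$ ranges over nonempty $j$-sets in $E$ and $k$ over Lipschitz feedbacks. Write $c_j=c_j(X_0)$. The set $X_0$ is \emph{regular} if, for $0\le j\le n$,
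\[
c_j(\inte X_0)=c_j=\sup\{c_j(O'):O'\supset X_0\text{ open}\}.
\]
\end{definition}

Thus $c_j<c<c_{j-1}$ implies that every $(j-1)$-set in $X_0$ can be navigated by a Lipschitz feedback, while some $j$-set cannot.

We need two tools. First, suppose that a preliminary feedback takes $\xi$ to $\xi'$ during $[0,s]$, after which we apply $k(t-s,x)$. The dynamics are time-invariant and the speed is at most $M$. The resulting trajectory therefore stays within $Ms$ of the trajectory of $k$ from $(0,\xi')$, so its clearance $J'$ satisfies
\begin{equation}\label{delay}
|J'-J(\xi';k)|\le Ms.
\end{equation}
Second, a short preliminary phase can rearrange each coordinate separately.

\begin{lemma}\label{steer}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $0<s<T$ satisfy $X_0+\cB_{Ms}\subset O$. There are $h,C>0$ and smooth coordinates $\Xi_0,\Xi_1$ on $O$ with the following property. Let $\phi_1,\dots,\phi_n$ be increasing bi-Lipschitz maps of $\R$ with $|\phi_i(p)-p|\le h$. Then some Lipschitz feedback on $[0,s]$ has a flow satisfying, on $X_0$,
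\[
\Xi_1\circ\Phi_s=(\phi_1\times\dots\times\phi_n)\circ\Xi_0,\qquad
\Lip\Phi_t\le C\big(1+\max_i\Lip\phi_i\big)\quad(t\le s).
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Exact risk exponent]\label{th3}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $X_0$ be regular. Then
\[
\underline c=c_n\le c_{n-1}\le\dots\le c_0=\bar c,
\]
and, for $1\le j\le n$ and $c_j<c<c_{j-1}$,
\[
Q_c(S)\asymp S^{-j}\qquad\text{as }S\to\infty.
\]
All but countably many dilates of a convex body about an interior point are regular. For $\dot x=u$ with $0\in\inte U$, every convex body is regular.
\end{theorem}
\begin{proof}
The lower bound comes from translating an obstructed $j$-set. The upper bound comes from pushing most of the mass close to a $(j-1)$-set.

\textbf{Lower bound:} Let $0\le j\le n$ and $c>c_j(\inte X_0)$. There are $\gamma>0$ and a $j$-set $\Gamma\subset\inte X_0$ such that every Lipschitz feedback has clearance at most $c-2\gamma$ somewhere on $\Gamma$. Take $s$ as in Lemma~\ref{steer}, small enough that $Ms\le\gamma$ and $\Gamma+\cB_{2Ms}\subset X_0$. Given $k$ of sensitivity at most $S$, where $S\ge1$, put
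\[
E=\{\xi\in\Gamma+\cB_{Ms}:J(\xi;k)\le c-\gamma\}.
\]

For $v\in[-h,h]^n$, apply Lemma~\ref{steer} with $\phi_i(p)=p+v_i$, and follow it by the delayed feedback $k$. Some point of $\Gamma$ has clearance at most $c-2\gamma$ under this combined feedback. By \eqref{delay}, its position at time $s$ lies in $E$. Consequently
\begin{equation}\label{cube}
[-h,h]^n\subset\Xi_1(E)-\Xi_0(\Gamma).
\end{equation}

Let $r=Ms/S$, and take a maximal $2r$-separated subset of $E$, with $K$ points. Then $\Xi_1(E)$ is covered by $K$ balls of radius $Cr$, and $\Xi_0(\Gamma)$ is covered by $Cr^{-j}$ such balls. Comparing volumes in \eqref{cube} gives $(2h)^n\le CKr^{n-j}$.

The open balls of radius $r$ about the $K$ points are disjoint and lie in $X_0$. On them $J\le c-\gamma+Sr\le c$. Hence
\begin{equation}\label{low}
\risk_c(k)\ge C^{-1}Kr^n\ge C^{-1}S^{-j},
\end{equation}
with constants independent of $k$ and $S$.

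\textbf{Upper bound:} Let $1\le j\le n$ and $c+2\gamma<c_{j-1}(O')$, for some $\gamma>0$ and some open $O'\supset X_0$. Take $s<T$ with $Ms\le\gamma$ and $X'=X_0+\cB_{Ms}\subset O\cap O'$. Let $h,\Xi_0,\Xi_1$ be given by Lemma~\ref{steer}.

Let $\Sigma\subset\R^n$ consist of the points with at most $j-1$ coordinates outside $h\mathbb Z$. It is a locally finite union of closed $(j-1)$-cubes. The map $\Xi_1^{-1}$ is Lipschitz on $\Xi_1(X')$ and has a Lipschitz extension to $\R^n$. So $\Gamma=X'\cap\Xi_1^{-1}(\Sigma)$ is a $(j-1)$-set in $O'$. Fix a Lipschitz feedback $k$ with $J>c+2\gamma$ on $\Gamma$. By compactness there is $\beta\in(0,1)$ such that
\begin{equation}\label{near}
\xi\in X',\quad \dist(\Xi_1(\xi),\Sigma)\le\sqrt n\,\beta h
\quad\Longrightarrow\quad J(\xi;k)>c+\gamma .
\end{equation}

For $0<\varepsilon<1$, call the interval of length $\varepsilon h$ in the middle of each cell $[ih,(i+1)h]$ \emph{central}. Let $\phi$ be the continuous function that fixes $h\mathbb Z$, has slope $\beta$ outside the central intervals, and is affine on each of them. Its slope on a central interval lies in $[1,1/\varepsilon]$. It maps every noncentral point to within $\beta h$ of $h\mathbb Z$.

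Apply Lemma~\ref{steer} with all $\phi_i=\phi$, and then apply the delayed feedback $k$. Since $k$ does not depend on $\varepsilon$, the sensitivity is at most $C/\varepsilon$. If at most $j-1$ coordinates of $\Xi_0(\xi)$ are central, then \eqref{near} applies to $\Phi_s(\xi)$, and \eqref{delay} shows that $\xi$ succeeds. The remaining states of $X_0$ have at least $j$ central coordinates, so their measure is at most $C\varepsilon^j$. Taking $\varepsilon=C/S$ gives $Q_c(S)\le CS^{-j}$.

For regular $X_0$, both bounds apply whenever $c_j<c<c_{j-1}$.

\textbf{The extreme levels:} Every $(j-1)$-set is a $j$-set, and $X_0$ is an $n$-set. This gives the ordering and $c_n=\underline c$. Singletons give $c_0\le\bar c$. If $c_0<c<\bar c$, then \eqref{low} with $j=0$ would bound the risk of all Lipschitz feedbacks away from zero. This contradicts Theorem~\ref{th1}, so $c_0=\bar c$.

\textbf{Regularity:} Let $X^\lambda$ be the dilate of a convex body by the factor $\lambda>0$ about an interior point. Then $X^\lambda\subset\inte X^{\lambda'}$ for $\lambda<\lambda'$. The $n+1$ functions $\lambda\mapsto c_j(X^\lambda)$ are monotone, so they are all continuous outside a countable set. At a common point of continuity, these inclusions show that $X^\lambda$ is regular.

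For the single integrator, a linear contraction at a small fixed rate is admissible on $X^2$. For $1<\lambda<2$ it takes $\inte X^\lambda$ into $\inte X^1$ in time $C\log\lambda$, and it maps $j$-sets to $j$-sets. By \eqref{delay},
\[
c_j(\inte X^\lambda)\ge c_j(\inte X^1)-C\log\lambda
\]
for $\lambda$ close to $1$. Letting $\lambda\downarrow1$ shows that $X^1$ is regular.
\end{proof}

\begin{remark}[Integrated gain]\label{rem}
For the single integrator with $0\in\inte U$ and $c_j<c<c_{j-1}$, the least risk subject to $\int_0^T\Lip k(t,\cdot)\,dt\le G$ has order $e^{-jG}$ as $G\to\infty$. The lower bound follows from $S\le e^G$. For the upper bound, take $h$ small and move all coordinates at once along
\[
x_i(t)=\xi_i+(t/s)\big(\phi(\xi_i)-\xi_i\big).
\]
The Jacobian of this feedback is diagonal, with entries $\frac{d}{dt}\log\big(1+(t/s)(\phi'-1)\big)$. Since $\phi'$ takes only two values, this phase uses integrated gain at most $\log(1/\varepsilon)+\log(1/\beta)$. The rest of the proof is unchanged.
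\end{remark}

\section{Case Studies}\label{s4}

Both studies are analytical. The first computes the exponent of Theorem~\ref{th3}. The second shows the role of the order of quantifiers in Theorems~\ref{th1} and~\ref{th2}.

\subsection{A Fast Obstacle}

Let $\dot x=u$ with $\|u\|\le1$. Write $x=(x_1,y,y')\in\R\times\R^j\times\R^{n-1-j}$, where $1\le j\le n-1$. Take $X_0=[-6,6]^n$, $T=5$ and
\[
a=t-4,\qquad b=\|(x_1-p(t),y)\|-1,\qquad p(t)=30\,(t-5/2).
\]
We state clearances before dividing $a,b$ by their common Lipschitz bound. The obstacle is a ball if $j=n-1$ and a cylinder otherwise.

Let $\Gamma\subset X_0$ be a $(j-1)$-set. Its projection to $\R^j$ is compact and null, so it misses some $y_*$ with $\|y_*\|\le1/2$. Move $y$ radially away from $y_*$ at unit speed, with a Lipschitz cutoff near $y_*$. For $t\ge2$ we have $\|y(t)\|\ge3/2$, and for $t\le2$ we have $|x_1-p(t)|\ge9$. Hence $c_{j-1}\ge1/2$.

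Now let $\Gamma=\{0\}\times[-4,4]^j\times\{0\}$, and take any Lipschitz feedback. Consider
\[
(t,y(0))\longmapsto\big(p(t)-x_1(t),\,y(t)\big)\qquad\text{on }[2,3]\times[-4,4]^j .
\]
Each component has opposite signs on the corresponding pair of opposite faces. By the Poincar\'e--Miranda theorem the map has a zero. That trajectory has $b=-1$ at some time $t\le3$, and $a\le-1$ until then. Hence $c_j\le-1$.

Theorem~\ref{th3} gives $Q_0(S)\asymp S^{-j}$. For this fast ball, the least collision probability therefore has order $1/S$ in the plane and $1/S^2$ in three dimensions.

\subsection{An Unknown Gust}

Let $\dot x=u+\sigma(t)w$ in $\R$, with $|u|,|w|\le1$. Here $\sigma\ge0$ is smooth, is supported in $[0,1]$, and has integral $10$. Take $X_0=[-1,1]$, $T=5$, $a=t-4$ and $b=\max\{|x|-1,\,3-t\}$.

The strategy that waits until time $1$ and then moves away from the origin at unit speed has clearance at least $1/2$. Thus $\bar c\ge1/2$.

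Now fix any Lipschitz feedback and any initial state in $X_0$. For constant $w$, the position $x(7/2)$ is continuous in $w$, negative for $w=-1$, and positive for $w=1$. Some $w$ therefore gives $x(7/2)=0$ and $J\le-1/2$. So no Lipschitz feedback wins against all signals from even one initial state, and $\underline c\le-1/2$.

Nevertheless, Theorem~\ref{th1} gives $P_0(L)=e^{-\Theta(L)}$, and Theorem~\ref{th2} gives a.e.\ success against each signal. If the feedback of Theorem~\ref{th2} succeeded from one state against all constant signals, $x(7/2)$ would be a continuous nonvanishing function of $w$ that changes sign. Its exceptional null set must therefore depend on $w$.

\section{Conclusions}\label{s5}

For control-affine systems with bounded convex inputs and a finite horizon, a.e.\ navigation against each environment signal is possible where the reach--avoid game is won with margin, and impossible where it is strictly lost. When the game is won but Lipschitz feedback is obstructed, risk $\theta$ requires gain of order $\log(1/\theta)$, and a density with floor $\theta$ achieves this. Under Assumption~\ref{as2} and for regular initial sets, the dimension of the first obstruction gives the exact exponent of the risk in terms of sensitivity.

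We have not treated the critical clearances or found the best constants $\beta_1,\beta_2$ in general. The density is built from a superlevel set of the value function, so the construction does not reduce the cost of solving the game.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{main}:}
Constants in this proof do not depend on $\theta$, and we take $\theta$ small enough that $N\ge1$. If $z\in\Omega$ and $h_y(z)>0$, then $\|z-y\|<R$. Since $Y$ is $\delta$-separated, the number of such $y$ is bounded by a constant $K$. This gives smoothness and, for each fixed $\theta$, bounded derivatives. Convexity of $U$ gives $\psi\in\rho U$.

For $s>0$ we have $\chi'(s)=(N+s^{-2})\chi(s)$ and $s^{-2}e^{-1/s}\le1$. Therefore
\begin{equation}\label{chi}
N\chi(s)\le\chi'(s)\le2Ne^{Ns}.
\end{equation}

\textbf{Validity of (a):} If $z\in D$, some $y$ has $h_y(z)\ge\epsilon-\delta^2\ge\epsilon/2$, so $\rho(z)\ge1$. If $\rho(z)>0$, then $V(z)>c'-M_VR\ge c+\eta$.

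\textbf{Validity of (b):} Fix $w\in W$ and $z\in\Omega$ with $a(z)\le c$. Put $H=\max_yh_y(z)$. We may assume that $H>0$, since otherwise all terms and their derivatives vanish. Direct differentiation gives
\begin{equation}\label{sum}
\chi(\epsilon/2)\,\cL_w(\rho,\psi)=\sum_y\big(\chi'(h_y)\,\dot h_y+\chi(h_y)\,d_y\big),
\end{equation}
where
\[
\dot h_y=\Lambda\epsilon e^{\Lambda t}-2(z-y)\cdot\tilde F(z,u_y(z),w),\qquad
d_y=\nabla\cdot\big[F(z,u_y(z),w)\big].
\]
Both quantities are bounded by $C$ where $h_y>0$. Call $y$ \emph{leading} if $h_y(z)>0$ and $h_y(z)\ge H-\delta$. We claim that
\begin{equation}\label{lead}
\dot h_y\ge\epsilon\qquad\text{for every leading }y.
\end{equation}

Let $y$ be leading. Since $\dist(z,Y)\le\dist(z,D)+\delta$ and $\dist(z,D)<1$,
\begin{equation}\label{almost}
\|z-y\|^2\le\dist(z,Y)^2+\delta\le\dist(z,D)^2+4\delta .
\end{equation}
Put $s=\sqrt\delta$. Then $s\le\epsilon\le R\le\eta/M$. Also $a(y)\le c+R\le c'-\eta$, so $a\le c'$ during the first $s$ time units of any trajectory from $y$.

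Choose a strategy from $y$ that guarantees clearance at least some $v>c'$. Along each of its trajectories, the maximum defining $J$ is attained after elapsed time $s$. In particular $t_y+s<T$. Play this strategy against the constant $w$ for time $s$, and let $y^+$ be the endpoint. The continuation of the strategy guarantees clearance at least $v$ from $y^+$. Hence $y^+\in D$.

If $\bar u\in U$ is the mean of the control used, then
\[
\|y^+-y\|\le Ms,\qquad \|y^+-y-s\tilde F(y,\bar u,w)\|\le M^2s^2/2 .
\]
By \eqref{almost}, $\|z-y^+\|^2\ge\|z-y\|^2-4\delta$. Expanding the square and using $\|z-y\|<1$ gives
\[
2(z-y)\cdot\tilde F(y,\bar u,w)\le4\delta/s+2M^2s=(4+2M^2)\sqrt\delta .
\]
By \eqref{kap}, replacing $\bar u$ by $u_y(z)$ increases the left side by at most $2\delta$. Replacing the base point $y$ of $\tilde F$ by $z$ increases it by at most $2M\|z-y\|^2\le2M\epsilon e^{\Lambda t}$. Thus
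\[
\dot h_y\ge(\Lambda-2M)\,\epsilon e^{\Lambda t}-(6+2M^2)\sqrt\delta\ge2\epsilon-\epsilon,
\]
which proves \eqref{lead}.

For large $N$, \eqref{chi} and \eqref{lead} show that each leading term in \eqref{sum} is at least $\chi'(h_y)(\epsilon-C/N)\ge\chi'(h_y)\,\epsilon/2$. The leading terms therefore total at least $\chi'(H)\,\epsilon/2$.

Any other nonzero term has $0<h_y<H-\delta$. In that case $H>\delta$, and \eqref{chi} gives
\[
\chi'(h_y)\le2Ne^{N(H-\delta)}\le2e^{1/\delta-N\delta}\chi'(H).
\]
The sum \eqref{sum} is thus at least $\chi'(H)\big(\epsilon/2-CKe^{1/\delta-N\delta}\big)$. This is positive for all large $N$, uniformly in $z$ and $w$.

\textbf{Validity of (c):} By \eqref{chi},
\[
\|\nabla\rho\|+\|\nabla\psi\|\le\frac{C}{\chi(\epsilon/2)}\sum_y\chi'(h_y).
\]
If $h_y\ge\epsilon/4$, then $\chi'(h_y)\le(N+16/\epsilon^2)\chi(h_y)$. If $0<h_y<\epsilon/4$, then
\[
\frac{\chi'(h_y)}{\chi(\epsilon/2)}\le2Ne^{2/\epsilon}e^{-N\epsilon/4}=2Ne^{2/\epsilon}\theta .
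\]
Summing at most $K$ terms gives the bound $CN(\rho+\theta)$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{steer}:}
Trajectories from $X_0$ stay in $X'=X_0+\cB_{Ms}\subset O$ during $[0,s]$. The variable $q=e^{-At}\Xi(x)$ satisfies $\dot q=e^{-At}B\nu$.

\textbf{Choice of coordinates:} By controllability, there are times $t_i\in(0,s)$ and unit vectors $\nu_i$ such that the vectors $e^{-At_i}B\nu_i$, $1\le i\le n$, form a basis. After a small perturbation the times are distinct. Take disjoint intervals $I_i\subset(0,s)$ of length $\ell$ about them, and put
\[
m_i(t)=\ell^{-1}\int_{I_i\cap[0,t]}e^{-Ar}B\nu_i\,dr .
\]
For small $\ell$, the vectors $m_i(s)$ form a basis, and in this basis the $i$-th coordinate of $e^{-Ar}B\nu_i$ is positive on $I_i$. Fix such an $\ell$ and express $q$ in this basis. The $i$-th coordinate $\lambda_i(t)$ of $m_i(t)$ then increases from $0$ to $1$. Let $\Xi_0$ and $\Xi_1$ be the maps $x\mapsto q$ at times $0$ and $s$, and put $h=\ell$.

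\textbf{The motion:} For initial value $q(0)=p$, apply $\nu=\ell^{-1}(\phi_i(p_i)-p_i)\,\nu_i$ on $I_i$, and $\nu=0$ at all other times. Then $\|\nu\|\le1$ and
\[
q(t)=p+\sum_i\big(\phi_i(p_i)-p_i\big)\,m_i(t).
\]
At time $s$ this gives $q_i=\phi_i(p_i)$. It also gives the stated Lipschitz bound, because $\Xi$ is bi-Lipschitz on the compact set $X'$.

\textbf{Realization by feedback:} For $t\in I_i$ and $l\ne i$, the vector $m_l(t)$ is either zero or the $l$-th basis vector. Hence
\[
q_i(t)=\big(1-\lambda_i(t)\big)p_i+\lambda_i(t)\,\phi_i(p_i).
\]
The right side is an increasing bijection of $\R$ whose inverse is Lipschitz, uniformly in $t$. So $p_i$, and with it $u=\alpha(x,\nu)$, is a Lipschitz function of the current state on $X'$. Composing with the nearest-point projection onto the convex set $X'$ extends this feedback to $\R^n$. \qed

\end{document}
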